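# Beyond Truthfulness in Expectation: Pointwise Monotone Algorithms for Adversarial Bandit Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pay-per-click auction that learns from bandit feedback suffers regret of order $T^{2/3}$ if it must be truthful for every value of its random seed. Faster rates are known when incentives are averaged over the seed. We ask what can be done without averaging. We give an allocation rule that is pointwise monotone for every seed, so that raising a bid never costs an agent a single round. With $k$ agents, its regret against adaptively chosen clicks is $O(\sqrt{kT\log(k/\delta)})$ with probability $1-\delta$. We then equip the rule with per-click prices between zero and the bid. For every seed and every click sequence, truthful bidding earns at least a $1-\epsilon$ fraction of the utility of the best bid in hindsight. Finally, we prove a lower bound showing that the optimal regret under this guarantee is $\min\{\sqrt{kT/\epsilon},\,k^{1/3}T^{2/3}\}$ up to logarithmic factors, for all $\epsilon\in[0,1]$.

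**Keywords:** multi-armed bandits, regret, monotone allocation rules, truthful mechanisms, follow the perturbed leader

## 1 Introduction

The study of multi-armed bandit mechanisms began with Babaioff, Sharma and Slivkins (2014) and Devanur and Kakade (2009). Each of $k$ agents reports a value per click. The mechanism then displays one agent's advertisement in each of $T$ rounds and sees only whether that advertisement was clicked. These papers showed that deterministic truthful mechanisms have regret $\Omega(T^{2/3})$. Babaioff et al. (2014) also treated universally truthful mechanisms, which are truthful for each value of their random seed. Without incentives, regret $\tilde O(\sqrt{kT})$ is attainable even for adversarial clicks (Auer et al., 2002).

Truthfulness makes two demands. The allocation must be monotone in each bid, and the payments must follow a formula involving the allocations at other bids (Myerson, 1981; Archer and Tardos, 2001). For deterministic bandit mechanisms, the first demand takes a strong form called *pointwise monotonicity*: an agent who wins a round must still win it after raising her bid (Babaioff et al., 2014). The second is difficult because the runs at other bids depend on clicks that were never observed.

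Babaioff, Kleinberg and Slivkins (2015) separated these demands for i.i.d. clicks. Their elimination rule NewCB is pointwise monotone and has $\tilde O(\sqrt{kT})$ regret. They also supplied payments, which involve large random rebates and are truthful only in expectation over the seed. Slivkins (2011) posed the corresponding problem for adversarial clicks, where the best monotone rule had regret $\tilde O(k^{1/3}T^{2/3})$. A recent preprint (arXiv:2612.32604) reports an optimal rule for that problem, with monotonicity imposed on the expected number of clicks. We make no claim to that version.

A guarantee in expectation, however, says nothing about any particular run, and it does not constrain an agent who knows the seed. To our knowledge, the only adversarial rules known to be pointwise monotone for every seed set aside bid-independent rounds for exploration, and their regret is of order $T^{2/3}$. Elimination does not help, because an adversarial arm can fall far behind and then recover. Importance weighting handles recoveries, but then one agent's bid changes which clicks of the others are observed, and this can move their estimates in either direction. This leaves two questions.

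**Question 1.** *Does Slivkins's problem have a pointwise solution? That is, can a rule that is pointwise monotone for every seed have $\tilde O(\sqrt{kT})$ regret against adversarial clicks?*

**Question 2.** *Does the $T^{2/3}$ barrier survive if, for every seed, truthful bidding only has to be nearly optimal?*

We settle both. First, we construct a follow the perturbed leader (FTPL) rule that is pointwise monotone for every seed (Theorem 3.3). With probability $1-\delta$ its regret is $O(\sqrt{kT\log(k/\delta)})$, even against an adaptive adversary (Theorem 4.7 with $\epsilon=1$). This is the usual high-probability rate for bandit algorithms with no monotonicity constraint.

Second, the rule can bracket each winner's critical bid using observed clicks alone. The resulting prices involve no rebates. For every seed and click table, they give truthful bidding a $1-\epsilon$ fraction of the best possible utility (Theorem 3.4), and the regret grows only by a factor $1/\sqrt\epsilon$. Approximate truthfulness has been studied before in stochastic models, in asymptotic or expected forms (Nazerzadeh et al., 2008; Kandasamy et al., 2023). Our guarantee is multiplicative and has no exceptional event.

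Finally, we show that the factor $1/\sqrt\epsilon$ is necessary, up to logarithms, until the regret reaches $k^{1/3}T^{2/3}$ (Theorem 4.8). This determines the tradeoff for every $\epsilon$ (Corollary 4.9).

## 2 Follow the Perturbed Leader for Bandit Auctions

There are $k\ge2$ agents and $T\ge k$ rounds. The agents submit bids $b\in[0,1]^k$ once, at the start. A click table $\rho\in[0,1]^{T\times k}$ specifies what each agent would receive in each round. In round $t$ the mechanism selects an agent $i_t$ and observes $\rho_{t,i_t}$. Its selections and payments may depend only on the bids, its random seed, and the clicks observed so far. With $g_{t,j}=b_j\rho_{t,j}$, its regret is
$$
\mathrm{Regret}_T=\max_j\sum_{t=1}^T g_{t,j}-\sum_{t=1}^T g_{t,i_t}.
$$
This is the loss in welfare when bids equal values.

Our regret upper bounds allow $\rho_t$ to depend on everything that happened before round $t$. Incentive properties, as usual, compare different bids on the same table.

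### 2.1 Guarantees for Every Seed

Fix the seed, the table, an agent $i$, and the other agents' bids. Let $c_i(u)$ be the total clicks that $i$ receives when she bids $u$, and let $P_i(u)$ be her total payment.

**Definition 2.1.** An allocation rule is *pointwise monotone* if, for all such choices, the set of rounds won by $i$ is nondecreasing in her bid. A mechanism is *universally $\epsilon$-truthful* if, for all such choices and all $u,v\in[0,1]$,
$$
0\le P_i(u)\le u\,c_i(u),\qquad
v\,c_i(v)-P_i(v)\ge(1-\epsilon)\bigl(v\,c_i(u)-P_i(u)\bigr).\tag{1}
$$

The case $\epsilon=0$ is universal truthfulness with voluntary participation and no positive transfers.

### 2.2 The Multilevel Algorithm

Each round is assigned a random level in $\{0,\dots,L+1\}$. Level $L+1$ is the rarest and selects an agent uniformly. A level $m\le L$ runs FTPL at scale $G_m$ on estimates built from the levels above it. Lower levels occur more often and involve only agents closer to the lead.

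Given $\epsilon\in(0,1]$ and $\delta\in(0,1)$, put
$$
\Lambda=\ln(12k/\delta),\qquad R=\sqrt{kT\Lambda/\epsilon}.
$$
Let $L$ be the least nonnegative integer with $\epsilon\,64^{-(L+1)}T\le R$. For $1\le m\le L+1$, set
$$
\pi_m=\epsilon\,64^{-m},\qquad h_m=k/\pi_m.
$$
Let $\pi_0=1-\sum_{m=1}^{L+1}\pi_m$, $h=h_{L+1}$ and $H=36h\Lambda$. The scales are
$$
G_0=512R,\qquad \sigma_m=34\cdot16^mR,\qquad G_m=\frac{36\cdot2^m\sigma_m}{\epsilon}\quad(1\le m\le L).
$$
We have not optimized the constants. For indices in range they satisfy
$$
G_{m+1}\ge32G_m,\qquad 2\sigma_m\le\frac{G_m}{36},\qquad
\sum_{m=1}^L\frac{4\sigma_m}{G_m}\le\frac\epsilon9,\qquad
\sum_{m=1}^L\pi_mG_m\le1224R.\tag{2}
$$

The seed consists of the following independent variables for each round $t$: a level $m_t\sim\pi$, a uniformly random candidate $J_t\in[k]$, and perturbations $Z_{t,1},\dots,Z_{t,k}\in[0,1]$ with
$$
\mathbb P(Z_{t,j}>z)=\frac{(k+1)^{1-z}-1}{k},\qquad 0\le z\le1.\tag{3}
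$$
Define
$$
\xi_{t,j}=Z_{t,j}+3\cdot\mathbf 1\{j=J_t\}\in[0,4],\qquad
Y^m_{t,j}=h_m\,\rho_{t,j}\,\mathbf 1\{m_t=m,\ J_t=j\}\quad(1\le m\le L+1).
$$
The variables $Y^m_{t,j}$ depend only on the seed and the table. They are defined whether or not the click is observed.

The algorithm maintains a coarse click count $X_t\in\mathbb R^k$ and corrections $C^1_t,\dots,C^L_t\in\mathbb R^k$. For $0\le m\le L$, these determine estimates, scores and gaps:
$$
N^m_{t,j}=X_{t,j}+\sum_{n=m+1}^LC^n_{t,j},\qquad
S^m_{t,j}=b_jN^m_{t,j},\qquad
\Delta^m_{t,j}=\max_lS^m_{t,l}-S^m_{t,j}.
$$
For $a\le c$, write $\mathrm{clip}(x;a,c)=\min\{c,\max\{a,x\}\}$. Minima and maxima are nonexpansive, so
$$
|\mathrm{clip}(x;a,c)-\mathrm{clip}(x';a',c')|\le\max\{|x-x'|,|a-a'|,|c-c'|\}.\tag{4}
$$

---

**Algorithm 1: Multilevel FTPL.**

Set $X_{0,j}=H$ and $C^m_{0,j}=0$ for all $j$ and $m$. For $t=1,\dots,T$:

**Allocation.** Let $m=m_t$. If $m=L+1$, select $i_t=J_t$. Otherwise select
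$$
i_t=\arg\max_j\{S^m_{t-1,j}+G_m\xi_{t,j}\},
$$
breaking ties by index.

**Pricing.** If $m=L+1$, charge nothing. Otherwise let $\mu_t$ be the difference between the two largest perturbed scores, and charge the winner $q_t\rho_{t,i_t}$, where
$$
q_t=\max\Bigl\{0,\ b_{i_t}-\frac{\mu_t}{(1+\epsilon/2)N^m_{t-1,i_t}}\Bigr\}.
$$

**Update.** For every $j$, set $X_{t,j}=X_{t-1,j}+Y^{L+1}_{t,j}$. Then, for $1\le n\le L$, set
$$
w^n_{t,j}=\min\{\sigma_n,\,4^{n-L-1}X_{t,j}\},\qquad
\psi^n_{t,j}=\mathrm{clip}\bigl(2-\Delta^n_{t-1,j}/G_n;\,0,1\bigr),
$$
$$
C^n_{t,j}=\mathrm{clip}\Bigl(C^n_{t-1,j}+Y^n_{t,j}-Y^{n+1}_{t,j};\ (1-2\psi^n_{t,j})w^n_{t,j},\ w^n_{t,j}\Bigr).\tag{5}
$$

---

### 2.3 The Role of Clipping

The correction $C^n$ replaces the noisy samples of level $n+1$ by the more frequent samples of level $n$. Such telescoping differences are familiar from multilevel Monte Carlo (Giles, 2008). Recursion (5) is a discrete two-sided Skorokhod map (see Kruk et al., 2007), here with moving endpoints.

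When an agent is near the lead, her correction ranges over $[-w,w]$. As she falls behind, the interval shrinks to its *upper* endpoint. Once it is a single point, her samples at that level are no longer needed. Bids enter (5) only through the lower endpoint, which will give monotonicity. Shrinking upward keeps the estimates optimistic, which will give low regret.

We first check that bandit feedback suffices to run the algorithm.

**Lemma 2.2 (Basic Properties).** *The following hold for every seed and table.*

*(a) $\frac23X_{t,j}\le N^m_{t,j}\le\frac43X_{t,j}$.*

*(b) If $\Delta^m_{t,j}\le5G_m$, then $\Delta^n_{t,j}\le G_n$ for all $m<n\le L$.*

*(c) The update in round $t$ can be computed from the single click $\rho_{t,i_t}$.*

*Proof.* We have $|C^n_{t,j}|\le w^n_{t,j}$ and $\sum_{n\le L}4^{n-L-1}\le1/3$. This gives (a).

Scores at levels $m$ and $m+1$ differ by at most $\sigma_{m+1}$. Under the hypothesis of (b), the relations (2) give
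$$
\Delta^{m+1}_{t,j}\le5G_m+2\sigma_{m+1}\le\Bigl(\frac5{32}+\frac1{36}\Bigr)G_{m+1}\le G_{m+1}.
$$
Iterating proves (b).

For (c), the variable $Y^{L+1}_{t,j}$ is always known. For $n\le L$, the variable $Y^n_{t,j}$ is known whenever $\Delta^n_{t-1,j}<2G_n$. Indeed, it vanishes unless $m_t=n$ and $J_t=j$. In that case the perturbed score of $j$ exceeds $\max_lS^n_{t-1,l}+G_n$, so $j$ is selected.

If $\psi^n_{t,j}=0$, then (5) returns $w^n_{t,j}$ whatever its first argument is. If $\psi^n_{t,j}>0$, then $\Delta^n_{t-1,j}<2G_n$, so $Y^n_{t,j}$ is known. So is $Y^{n+1}_{t,j}$, either because $n=L$ or by (b). ∎

Since $L=O(\log T)$, each round takes $O(k\log T)$ arithmetic operations.

## 3 Monotonicity and Truthfulness

Nothing in this section is random. Fix the seed, the table, an agent $i$, and the other bids. We write $N^m_{t,j}(u)$ for an estimate in the run where $i$ bids $u$. The quantities $Y$, $X$ and $w$ are the same in all these runs.

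We first show that a change of bid has only a small effect on the estimates, and that this effect does not accumulate from round to round.

**Lemma 3.1 (Sensitivity to a Bid).** *For all $u,u'\in[0,1]$ and all $t,m,j$,*
$$
|N^m_{t,j}(u)-N^m_{t,j}(u')|\le\frac\epsilon6\,|u-u'|\,X_{t,i}.
$$

*Proof.* Let $D$ be the largest difference between corresponding estimates in the two runs, over all levels, agents and times $s\le t$. Bids are at most one and $X_{s,i}\le X_{t,i}$. By Lemma 2.2(a), corresponding scores at these times therefore differ by at most
$$
B=D+\tfrac43|u-u'|X_{t,i}.
$$
Gaps differ by at most $2B$, so the lower endpoints in (5) differ by at most $4\sigma_nB/G_n$.

The increments and upper endpoints in (5) are identical in the two runs. By (4) and induction on $s$,
$$
|C^n_{s,j}(u)-C^n_{s,j}(u')|\le4\sigma_nB/G_n\qquad(s\le t).
$$
Summing over $n$ and using (2) gives $D\le\epsilon B/9$. Since $\epsilon\le1$, rearranging yields $D\le\frac\epsilon8\cdot\frac43|u-u'|X_{t,i}$. ∎

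Consider a round $t$ of level $m\le L$. Write $\nu(u)=N^m_{t-1,i}(u)>0$, and define the *margin* of agent $i$ by
$$
\mu(u)=u\,\nu(u)+G_m\xi_{t,i}-\max_{j\ne i}\{b_jN^m_{t-1,j}(u)+G_m\xi_{t,j}\}.
$$
She wins the round if $\mu(u)>0$ and loses it if $\mu(u)<0$.

**Lemma 3.2 (The Margin Is Nearly Linear).** *For $0\le u'\le u\le1$,*
$$
(1-\epsilon/2)(u-u')\nu(u)\le\mu(u)-\mu(u')\le(1+\epsilon/2)(u-u')\nu(u).
$$

*Proof.* By Lemmas 3.1 and 2.2(a), each estimate at time $t-1$ differs between the two runs by at most $d=\frac\epsilon4(u-u')\nu(u)$. Now
$$
u\nu(u)-u'\nu(u')=(u-u')\nu(u)+u'\bigl(\nu(u)-\nu(u')\bigr).
$$
The last term is at most $d$ in absolute value. The maximum over $j\ne i$ also changes by at most $d$. ∎

**Theorem 3.3 (Pointwise Monotonicity).** *The allocation rule of Algorithm 1 is pointwise monotone.*

*Proof.* Rounds of level $L+1$ do not depend on the bids. In any other round, Lemma 3.2 shows that the margin is strictly increasing. If $i$ wins with bid $u'$, then $\mu(u')\ge0$, so $\mu(u)>0$ for every $u>u'$. ∎

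Lemma 3.2 also locates the lowest winning bid in terms of $\mu(u)$ and $\nu(u)$. Both are available in the run at the submitted bid, and the pricing step uses them in this way.

**Theorem 3.4 (Near Truthfulness for Every Seed).** *Algorithm 1 is universally $\epsilon$-truthful.*

*Proof.* Let the critical bid $\theta_t$ be the infimum of the bids with which $i$ wins round $t$, with $\theta_t=1$ if there are none. We claim that the price at every winning bid $u$ satisfies
$$
\theta_t\le q_t(u)\le u-(1-\epsilon)(u-\theta_t).\tag{6}
$$
At level $L+1$, a winner has $\theta_t=0$ and price zero, so (6) holds.

At the other levels, $\mu$ is continuous by Lemmas 3.2 and 2.2(a). Hence $\mu(\theta_t)\ge0$, with equality if $\theta_t>0$. The left inequality in (6) is immediate when $\theta_t=0$. When $\theta_t>0$, it follows from
$$
\mu(u)\le(1+\epsilon/2)(u-\theta_t)\nu(u).
$$
For the right inequality, Lemma 3.2 gives $\mu(u)\ge(1-\epsilon/2)(u-\theta_t)\nu(u)$. Therefore
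$$
u-q_t(u)=\min\Bigl\{u,\frac{\mu(u)}{(1+\epsilon/2)\nu(u)}\Bigr\}
\ge\frac{1-\epsilon/2}{1+\epsilon/2}(u-\theta_t)\ge(1-\epsilon)(u-\theta_t).
$$

Prices thus lie in $[0,u]$, which is the first condition in (1). For a value $v$, put
$$
U^*=\sum_t\rho_{t,i}(v-\theta_t)_+.
$$
By the left inequality in (6), no bid earns more than $U^*$. By Theorem 3.3, the bid $v$ wins every round with $\theta_t<v$. By the right inequality, it earns at least $(1-\epsilon)U^*$. ∎

If $\theta_t$ itself can be computed, charging it makes the truthful utility equal to $U^*$. This gives the following.

**Corollary 3.5 (Exact Truthfulness).** *The allocation rule admits universally $0$-truthful payments if $L=0$. It also does so, for any $L$, if the click table is disclosed to the payment rule after round $T$.*

*Proof.* When $L=0$, the estimates equal $X$ and do not depend on the bids. When the table is disclosed, it determines the run at every bid. In both cases $\theta_t$ is determined by the available information. ∎

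## 4 Regret Bounds

Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds and the vector $\rho_t$. Then $\mathbb E_tY^m_{t,j}=\rho_{t,j}$.

Regret never exceeds $T$, so in proving the upper bound we may assume $R\le T/4096$. Under this assumption, Appendix A.1 verifies that
$$
h\Lambda\le64R,\qquad H\le2304R,\qquad 16^{L+1}R\le T.\tag{7}
$$
We will also use the identity $h_mT\Lambda=64^mR^2$.

### 4.1 Optimism of the Estimates

We need one standard martingale inequality. Its proof is in the appendix.

**Lemma 4.1 (Concentration).** *Let $V_t\in[0,a]$ be determined by the end of round $t$. For $\eta\in(0,1]$ and $x>0$, with probability at least $1-2e^{-x}$, all $t\le T$ satisfy*
$$
\Bigl|\sum_{s\le t}(V_s-\mathbb E_sV_s)\Bigr|\le\eta\sum_{s\le t}\mathbb E_sV_s+\frac{ax}\eta.
$$

Write $K_{t,j}=\sum_{s\le t}\rho_{s,j}$ for the true click count and $M^m_{t,j}=\sum_{s\le t}Y^m_{s,j}-K_{t,j}$ for the sampling error of level $m$. Without clipping, $C^m$ would equal $M^m-M^{m+1}$. The next lemma, also proved in the appendix, says that the widths are large enough to contain this difference.

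**Lemma 4.2 (The Widths Cover the Noise).** *There is an event $\mathcal E$ of probability at least $1-8ke^{-\Lambda}$ on which, for all $t$ and $j$,*
$$
|M^m_{t,j}|\le2\cdot16^mR\quad(1\le m\le L+1),\qquad
|M^m_{t,j}-M^{m+1}_{t,j}|\le w^m_{t,j}\quad(1\le m\le L).
$$

On this event, clipping never takes an estimate below its unclipped value, and it pushes an estimate upward only while the agent is far behind.

**Lemma 4.3 (Optimism).** *On $\mathcal E$, the following hold for all $t,j$ and $0\le m\le L$.*

*(a) $N^m_{t,j}\ge K_{t,j}-2\cdot16^{m+1}R$.*

*(b) If $\Delta^m_{t-1,j}\le5G_m$, then $N^m_{t,j}\le N^m_{t-1,j}+Y^{m+1}_{t,j}$.*

*Proof.* We drop the index $j$ and show by induction on $t$ that $C^n_t\ge M^n_t-M^{n+1}_t$. Both sides vanish at time zero. If the claim holds at time $t-1$, then
$$
C^n_{t-1}+Y^n_t-Y^{n+1}_t\ge M^n_t-M^{n+1}_t.\tag{8}
$$
On $\mathcal E$, the upper endpoint $w^n_t$ is also at least the right side of (8). Since $\mathrm{clip}(x;a,c)\ge\min\{x,c\}$, the claim holds at time $t$.

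Sum over $n>m$ and use $X_t=H+K_t+M^{L+1}_t$. This gives $N^m_t\ge H+K_t+M^{m+1}_t$, and (a) follows.

Under the hypothesis of (b), Lemma 2.2(b) gives $\psi^n_t=1$ for all $m<n\le L$. The lower endpoint in (5) is then $-w^n_t$, which on $\mathcal E$ is at most the right side of (8). Hence $C^n_t\le C^n_{t-1}+Y^n_t-Y^{n+1}_t$. Summing over $n>m$ and adding $X_t-X_{t-1}=Y^{L+1}_t$ proves (b). ∎

We also need the following deterministic bound, proved in the appendix.

**Lemma 4.4 (Small Steps).** *For all $t,m,j$, we have $|N^m_{t,j}-N^m_{t-1,j}|\le4h$.*

### 4.2 Smoothing with Bounded Perturbations

For $0\le m\le L$, define
$$
\Phi_m(s)=\mathbb E\max_j\{s_j+G_m\xi_j\},\qquad p^m_t=\nabla\Phi_m(S^m_{t-1}),
$$
where $\xi$ is distributed as $\xi_t$. Ties have probability zero, so $p^m_t$ is the conditional distribution of $i_t$ in a round of level $m$.

Abernethy et al. (2015) control potentials of this kind through the hazard rate of the perturbation. We need bounded support, so that agents who are far behind have no effect on the potential, and bounded support makes the hazard rate infinite at the endpoint. Li and Tewari (2018) handle this case by combining a hazard rate bound with a remainder for the end of the support. The distribution (3) is chosen so that the remainder is exactly $1/k$.

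**Lemma 4.5 (One Step of the Potential).** *Let $\lambda=\ln(k+1)$ and $p=\nabla\Phi_m(s)$. If $0\le y\le G_m/\lambda$, then*
$$
\Phi_m(s+y\mathbf e_j)-\Phi_m(s)\le p_jy+\frac\lambda{G_m}\Bigl(p_j+\frac1k\Bigr)y^2.
$$

*Proof.* Let $\overline F(z)=\mathbb P(Z>z)$. By (3), the function $\ln(\overline F+1/k)$ is $\lambda$-Lipschitz on $\mathbb R$. Conditioning on the candidate $J$ and the other perturbations gives
$$
\nabla_j\Phi_m(s)=\mathbb E\,\overline F\Bigl(\frac{\max_{l\ne j}\{s_l+G_m\xi_l\}-s_j}{G_m}-3\cdot\mathbf 1\{J=j\}\Bigr).
$$
For $0\le r\le y$, it follows that
$$
\nabla_j\Phi_m(s+r\mathbf e_j)-p_j\le(e^{\lambda r/G_m}-1)\Bigl(p_j+\frac1k\Bigr)\le\frac{2\lambda r}{G_m}\Bigl(p_j+\frac1k\Bigr).
$$
Integrating over $r$ proves the claim. ∎

We can now bound the regret that each level would have if it were played in every round.

**Lemma 4.6 (Regret of a Level).** *Except on an event of probability at most $(8k+4)e^{-\Lambda}$, every $0\le m\le L$ satisfies*
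$$
\max_j\sum_tg_{t,j}-\sum_t\langle p^m_t,g_t\rangle\le H+5G_m.
$$

*Proof.* Let $y_{t,j}=b_jY^{m+1}_{t,j}$. The vector $y_t$ has at most one nonzero entry, and that entry is at most $h_{m+1}$. By (7), we have $\lambda h_{m+1}\le\Lambda h\le G_m$ and $8h\le G_m$. Define
$$
A_t=\sum_j\Bigl[p^m_{t,j}y_{t,j}+\frac\lambda{G_m}\Bigl(p^m_{t,j}+\frac1k\Bigr)y_{t,j}^2\Bigr].
$$

Fix any $\xi\in[0,4]^k$, and let $j$ maximize $S^m_{t,j}+G_m\xi_j$. Then $\Delta^m_{t,j}\le4G_m$. By Lemma 4.4,
$$
\Delta^m_{t-1,j}\le4G_m+8h\le5G_m.
$$
On $\mathcal E$, Lemma 4.3(b) now gives $S^m_{t,j}\le S^m_{t-1,j}+y_{t,j}$ for this maximizer. Averaging over $\xi$ and applying Lemma 4.5, we obtain
$$
\Phi_m(S^m_t)\le\Phi_m(S^m_{t-1}+y_t)\le\Phi_m(S^m_{t-1})+A_t.
$$
Initially $\Phi_m(S^m_0)\le H+4G_m$, and at the end $\Phi_m(S^m_T)\ge\max_jS^m_{T,j}$. With Lemma 4.3(a), this shows that on $\mathcal E$,
$$
\max_j\sum_tg_{t,j}\le H+4G_m+2\cdot16^{m+1}R+\sum_tA_t.\tag{9}
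$$

It remains to bound the last sum. Whether or not $\mathcal E$ holds, we have $0\le A_t\le3h_{m+1}$ and $\mathbb E_ty_{t,j}^2\le h_{m+1}$. Thus
$$
\mathbb E_tA_t\le\langle p^m_t,g_t\rangle+\frac{2\lambda h_{m+1}}{G_m}\le3.
$$
Apply Lemma 4.1 with $\eta=16^{m+1}R/T$ and $x=4^{m+1}\Lambda$. Except with probability $2e^{-4^{m+1}\Lambda}$,
$$
\sum_tA_t\le\sum_t\langle p^m_t,g_t\rangle+\frac{2\cdot64^{m+1}R^2}{G_m}+6\cdot16^{m+1}R.\tag{10}
$$
Since $G_m\ge512\cdot32^mR$,
$$
\frac{2\cdot64^{m+1}R^2}{G_m}+8\cdot16^{m+1}R\le\frac{2^mR}4+128\cdot16^mR\le G_m.
$$
Combining (9) and (10) proves the bound. The failure probabilities of (10) sum over $m$ to at most $4e^{-\Lambda}$. ∎

Higher levels have larger regret, but their frequencies decrease faster than their regret grows.

**Theorem 4.7 (Regret of Multilevel FTPL).** *For all bids and every adaptive adversary, with probability at least $1-\delta$, Algorithm 1 has*
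$$
\mathrm{Regret}_T\le11000\sqrt{\frac{kT\ln(12k/\delta)}{\epsilon}}.
$$

*Proof.* Let $p^{L+1}_t$ be the uniform distribution. Then
$$
\mathbb E_tg_{t,i_t}=\sum_{m=0}^{L+1}\pi_m\langle p^m_t,g_t\rangle.
$$
By the Azuma–Hoeffding inequality, except with probability $e^{-\Lambda}$,
$$
\sum_t(\mathbb E_tg_{t,i_t}-g_{t,i_t})\le\sqrt{T\Lambda/2}\le R.
$$
Level $L+1$ contributes at most $\pi_{L+1}T\le R$ to the regret. By Lemma 4.6, (2) and (7),
$$
\mathrm{Regret}_T\le2R+H+5G_0+5\sum_{m=1}^L\pi_mG_m\le(2+2304+2560+6120)R.
$$
The total failure probability is at most $(8k+5)e^{-\Lambda}\le\delta$. ∎

Theorems 3.3 and 4.7 with $\epsilon=1$ answer Question 1. Theorems 3.4 and 4.7 with any fixed $\epsilon>0$ show that the barrier in Question 2 does not survive.

### 4.3 Optimality of the Tradeoff

We now show that no mechanism has a substantially better dependence on $\epsilon$. The result assumes only (1). In particular, it does not assume monotonicity.

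As in the lower bounds of Babaioff et al. (2014) and Devanur and Kakade (2009), the difficulty is that the winner's payment must reflect the click rate of a competitor who is seldom displayed. Under approximate truthfulness there is no exact payment formula. We replace it with two chains of incentive inequalities along geometrically spaced bids. The proof is in the appendix.

**Theorem 4.8 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. For $T\ge k\ge2$ and $\epsilon\in[0,1]$, every universally $\epsilon$-truthful mechanism has, for some bids and some fixed binary click table,*
$$
\mathbb E\,\mathrm{Regret}_T\ge c\min\Biggl\{\sqrt{\frac{kT}{\epsilon\log T}},\ k^{1/3}\Bigl(\frac T{\log T}\Bigr)^{2/3}\Biggr\}.
$$
*The first term is read as infinite when $\epsilon=0$.*

**Corollary 4.9 (The Price of Near Truthfulness).** *For $T\ge k\ge2$ and $\epsilon\in[0,1]$, the minimax expected regret of universally $\epsilon$-truthful mechanisms is, up to factors logarithmic in $T$,*
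$$
\min\bigl\{\sqrt{kT/\epsilon},\ k^{1/3}T^{2/3}\bigr\}.
$$
*This holds for both oblivious and adaptive adversaries, and the rate is attained by a pointwise monotone rule.*

*Proof.* Theorem 4.8 gives the lower bound. For the upper bound, take $\delta=1/T$ and put $\epsilon_0=\min\{1,(k\Lambda/T)^{1/3}\}$.

If $\epsilon\ge\epsilon_0$, use Algorithm 1. Its expected regret is $O(\sqrt{kT\Lambda/\epsilon})$.

If $\epsilon<\epsilon_0$, run the allocation rule with parameter $\epsilon_0$. Then $R\ge\epsilon_0T$, so $L=0$, and Corollary 3.5 supplies exactly truthful payments.

In both cases, Theorem 4.7 and the trivial bound $T$ also show that the expected regret is $O((k\Lambda)^{1/3}T^{2/3})$. ∎

## 5 Conclusion and Future Work

Pointwise monotonicity is compatible with square-root regret even when clicks are adversarial. The $T^{2/3}$ cost of universal truthfulness comes from having to compute payments exactly. It decreases as soon as the relative tolerance $\epsilon$ exceeds roughly $(k/T)^{1/3}$.

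Our upper and lower bounds differ by logarithmic factors, and we do not know which is tight. We also do not know whether a pointwise monotone rule can have expected adversarial regret $O(\sqrt{kT})$.

Two stronger requirements remain open for adversarial clicks. Under our rule, one agent's bid can transfer a round between two other agents, so we do not obtain the independence of irrelevant alternatives considered by Babaioff et al. (2014). Our proof also relies on each agent bidding once. It would be useful to know whether pointwise monotonicity remains inexpensive when bids can change from round to round.

## Appendix A Proofs

### A.1 Proof of Equation (7)

If $L=0$, then $h\Lambda=64R^2/T\le64R$ and $16R\le T$.

If $L\ge1$, minimality of $L$ gives $\pi_LT>R$. Hence
$$
h\Lambda=\frac{64k\Lambda}{\pi_L}<\frac{64kT\Lambda}R=64\epsilon R.
$$
It also gives $64^L<T/R$. Since $T/R\ge4096$,
$$
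16^{L+1}\le16(T/R)^{2/3}\le T/R.
$$
In both cases $H=36h\Lambda\le2304R$. ∎

### A.2 Proof of Lemma 4.1

For $|z|\le1$ we have $e^z\le1+z+z^2$. Since $V_t^2\le aV_t$, either choice of sign gives
$$
\mathbb E_te^{\pm\eta V_t/a}\le\exp\Bigl(\frac{\pm\eta+\eta^2}a\,\mathbb E_tV_t\Bigr).
$$
Therefore
$$
\exp\Bigl(\pm\frac\eta a\sum_{s\le t}(V_s-\mathbb E_sV_s)-\frac{\eta^2}a\sum_{s\le t}\mathbb E_sV_s\Bigr)
$$
is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $e^x$ with probability at most $e^{-x}$. A union bound over the two signs completes the proof. ∎

### A.3 Proof of Lemma 4.2

For each $j$ and each $1\le m\le L+1$, we apply Lemma 4.1 twice to $Y^m_{t,j}\in[0,h_m]$.

First take $\eta=16^mR/T$, which is at most one by (7), and $x=4^m\Lambda$. Then $h_mx/\eta=16^mR$. Since $K_{t,j}\le T$, we obtain
$$
|M^m_{t,j}|\le2\cdot16^mR.\tag{11}
$$

Next put $n=L+1-m$, and take $\eta=4^{-n}/6$ and $x=4^n\Lambda$. Since $h_m=64^{-n}h$, we have $h_mx/\eta=\eta H$. This gives
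$$
|M^m_{t,j}|\le\tfrac16\,4^{m-L-1}(K_{t,j}+H).\tag{12}
$$

Let $\mathcal E$ be the event that (11) and (12) hold for all $t,j,m$. As $\Lambda\ge1$, we have $\sum_{n\ge0}e^{-4^n\Lambda}\le2e^{-\Lambda}$. Thus $\mathcal E$ fails with probability at most $8ke^{-\Lambda}$.

On $\mathcal E$, inequality (11) gives $|M^m_{t,j}-M^{m+1}_{t,j}|\le34\cdot16^mR=\sigma_m$. Inequality (12) at level $L+1$ gives $X_{t,j}\ge\frac56(K_{t,j}+H)$. Applying (12) at levels $m$ and $m+1$ then yields
$$
|M^m_{t,j}-M^{m+1}_{t,j}|\le\tfrac56\,4^{m-L-1}(K_{t,j}+H)\le4^{m-L-1}X_{t,j}.
$$
The smaller of these two bounds is $w^m_{t,j}$. ∎

### A.4 Proof of Lemma 4.4

Let $d_t=\max_{m,j}|N^m_{t,j}-N^m_{t-1,j}|$, with $d_0=0$. Initial gaps are at most $H$, and $H\le G_n$ for $n\ge1$, so $\psi^n_{1,j}=1$. Set $\psi^n_{0,j}=1$, and define $w^n_{0,j}$ from $X_{0,j}$ by the formula in Algorithm 1. Then $C^n_{t,j}$ lies in its clipping interval at every time $t\ge0$.

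Between times $t-1$ and $t$, the width $w^n$ changes by at most $4^{n-L-1}h$, and $\psi^n$ changes by at most $2d_{t-1}/G_n$. Clipping $C^n_{t-1,j}$ to its own interval leaves it unchanged, so (4) gives
$$
|C^n_{t,j}-C^n_{t-1,j}|\le|Y^n_{t,j}-Y^{n+1}_{t,j}|+4^{n-L-1}h+\frac{4\sigma_n}{G_n}d_{t-1}.
$$
At most one of $Y^1_{t,j},\dots,Y^{L+1}_{t,j}$ is nonzero, and each is at most $h$. Sum over $n$, add the change in $X$, and use (2):
$$
d_t\le h+2h+\frac h3+\frac{d_{t-1}}9.
$$
Induction gives $d_t\le4h$. ∎

### A.5 Proof of Theorem 4.8

We use Theorem 5.1 of Auer et al. (2002). It states that every $k$-armed bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{kT},T\}$ under some distribution over reward tables, and the tables in its proof are binary.

Let $r$ be twenty times the mechanism's worst expected regret over bids and binary tables. Taking all bids equal to one shows that $r\ge\sqrt{kT}\ge1$. Put
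$$
\ell=\lceil\log_2T\rceil,\qquad \eta=32\ell r/T.
$$

Two cases are immediate. If $\epsilon>1/(4\ell)$, then $r\ge\sqrt{kT}\ge\frac12\sqrt{kT/(\epsilon\ell)}$. If $\eta>1/4$, then $r>T/(128\ell)$, and so $r^3\ge kT^2/(128\ell)$. We may therefore assume that $\epsilon\le1/(4\ell)$ and $\eta\le1/4$. Set
$$
\gamma=\min\Bigl\{\frac12,\frac\eta{4\epsilon}\Bigr\},\qquad v=\frac12+\gamma,\qquad \theta=\frac12+\eta.
$$
Then $\theta\le v\le1$.

*The instances.* Agent 1 is clicked in every round, and all other agents bid 1. Under $\mathbb P_0$, the other agents' clicks are independent Bernoulli variables with mean $1/2$. Under $\mathbb P_j$, for $j\ge2$, the mean for agent $j$ is raised to $\theta$. These measures also include the seed.

Let $c(u)=c_1(u)$ be the number of rounds that agent 1 wins with bid $u$, and let $U(u)=u\,c(u)-P_1(u)$. The regret bound implies
$$
(u-\tfrac12)\,\mathbb E_0[T-c(u)]\le r\quad(u>\tfrac12),\qquad
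(\theta-u)\,\mathbb E_j[c(u)]\le r\quad(u<\theta).\tag{13}
$$
For every seed and table, (1) gives $U\ge0$, $U(0)=0$, and
$$
U(x)\ge(1-\epsilon)\bigl(U(y)+(x-y)c(y)\bigr)\qquad(x,y\in[0,1]).\tag{14}
$$

*A lower bound on the utility.* Let $x_a=\frac12+2^{-a}\gamma$, so that $x_0=v$. Apply (14) to the pairs $(x_{a-1},x_a)$ for $a=1,\dots,\ell$. This gives
$$
U(v)\ge\sum_{a=1}^\ell(1-\epsilon)^a2^{-a}\gamma\,c(x_a).
$$
Using $(1-\epsilon)^a\ge1-a\epsilon$, $\sum_aa2^{-a}\le2$ and $2^{-\ell}\le1/T$, we obtain
$$
U(v)\ge(1-2\epsilon)\gamma T-1-Q,\qquad
Q=\sum_{a=1}^\ell2^{-a}\gamma\bigl(T-c(x_a)\bigr).\tag{15}
$$
Here $Q\ge0$, and $\mathbb E_0Q\le\ell r$ by (13).

*An upper bound on the utility.* Let $y_a=\theta(1-2^{-a})$, so that $y_0=0$ and $y_a-y_{a-1}=\theta-y_a$. Rearranging (14) gives
$$
U(y_a)\le\frac{U(y_{a-1})}{1-\epsilon}+(\theta-y_a)c(y_a),\qquad
U(v)\le\frac{U(y_\ell)}{1-\epsilon}+(v-y_\ell)T.
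$$
Since $(1-\epsilon)^{-\ell}\le2$ and $v-y_\ell\le\gamma-\eta+1/T$,
$$
U(v)\le(\gamma-\eta)T+1+2Q',\qquad
Q'=\sum_{a=1}^\ell(\theta-y_a)c(y_a).\tag{16}
$$
Here $Q'\ge0$, and $\mathbb E_jQ'\le\ell r$ by (13).

*The utility distinguishes the instances.* Let
$$
\mathcal A=\{U(v)\ge(1-2\epsilon)\gamma T-1-4\ell r\}.
$$
Markov's inequality and (15) give $\mathbb P_0(\mathcal A)\ge3/4$. Our choice of $\gamma$ ensures that
$$
\eta T-2\epsilon\gamma T\ge\eta T/2=16\ell r>2+12\ell r.
$$
By (16), the event $\mathcal A$ therefore fails whenever $Q'\le4\ell r$. Hence $\mathbb P_j(\mathcal A)\le1/4$ for every $j\ge2$.

The value $U(v)$ is determined by the seed and the observations in the single run with bid $v$. By Pinsker's inequality, the relative entropy between the laws of that run under $\mathbb P_0$ and $\mathbb P_j$ is at least $1/2$.

On the other hand, (13) shows that some $j\ge2$ is selected in that run at most $r/((k-1)\gamma)\le2r/(k\gamma)$ times in expectation under $\mathbb P_0$. Each such selection contributes
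$$
\mathrm{KL}\bigl(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\eta)\bigr)=-\tfrac12\ln(1-4\eta^2)\le4\eta^2,
$$
and no other observation contributes. The chain rule for relative entropy now gives
$$
16r\eta^2\ge k\gamma.
$$
If $\gamma=1/2$, this reads $2^{15}\ell^2r^3\ge kT^2$. If $\gamma=\eta/(4\epsilon)$, it reads $2^{11}\epsilon\ell r^2\ge kT$. Either inequality implies the stated bound. ∎
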